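# Remote Contextual Bandits with Persistent Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a remote contextual bandit, a decision-maker sees the contexts and rewards of many agents and sends their actions over a rate-limited link. Pase, Gündüz and Zorzi found that, when contexts are redrawn in every round, the required rate is the entropy $H(A^*)$ of the optimal arm. Learning the optimal policy then takes no more bits than executing it. We ask whether this remains true when an agent keeps its context, like a visitor who stays on a website. We give an exact single-letter formula for the rate needed to obtain regret $T^{\alpha+o(1)}$ with sessions of $T^\sigma$ rounds. It equals the known threshold when $\sigma\le 3\alpha/2$. Beyond that it is a staircase whose $J$-th step is at most $J$ times the threshold, and the factor $J$ is best possible. With $K$ arms, the worst-case height of the step is about $J\ln K$ at first. After reaching about $\frac12\ln^2K$, it grows only logarithmically in $J$. For permanent contexts, unrestricted policies and $\alpha$ close to $1/2$, the rate is within one bit of $(1-1/K)H(S)$, where $H(S)$ is the entropy of the context itself.

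## I. Introduction

When data are observed in one place and acted upon in another, the link between them should carry only what the task needs. The remote contextual multi-armed bandit (CMAB) of Pase, Gündüz and Zorzi [1] is a clear case. A decision-maker sees the contexts of $N$ agents and must tell a controller which arms to pull. Describing a context would cost $H(S)$, but the threshold for sub-linear regret is only $H(A^*)$. A decision-maker who knew the rewards in advance would need the same rate.

The motivating application is a website that tells a separate advertising service what to show each visitor. In [1], all visitors are replaced after every round. Suppose instead that they stay for a session of many rounds. With known rewards, one message per session, at rate $H(A^*)$, still suffices. A learner, however, may have to revise its instructions during the session. It cannot simply announce a new policy, because the controller does not know which visitor has which context. Each revision must be addressed to the visitors concerned, and so reveals more about their contexts.

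We determine what these revisions cost. For regret $T^{\alpha+o(1)}$ and sessions of $T^\sigma$ rounds, the answer depends on $(\alpha,\sigma)$ only through the integer

$$J=\min\{j\ge1:\ \sigma\alpha_j\le\alpha\},\qquad \alpha_j=\frac1{2-2^{-j}}.\tag{1}$$

For square-root regret, $J=1$ for sessions of up to $T^{3/4}$ rounds, $J=2$ up to $T^{7/8}$, and so on. For permanent contexts, $J=1$ gives regret $T^{2/3}$ and $J=2$ gives $T^{4/7}$.

Theorem 5 gives the minimum rate for every context distribution and every class of possible optimal policies. Theorems 6 and 8 evaluate its worst case for $K$ arms. Theorem 9 shows that learning can multiply the threshold of [1] by $J$, and by no more. Theorem 10 shows that, for large $J$, the decision-maker must disclose a fraction of about $1-1/K$ of the context entropy.

## II. Related Work

The threshold $H(A^*)$ is due to [1] and its extended version [2], which also studies lossy compression of the Thompson sampling policy. Both redraw the contexts in every round. Kobus and Gündüz [3] consider remote actors who observe the state themselves. Other work limits the reverse link, from the agent to the learner [4], [5]. These models do not charge for repeatedly instructing an agent whose context stays fixed and hidden.

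The exponents $\alpha_j$, our time grid, and the use of gaps on several scales come from batched bandits [6], [7]. A similar staircase appears under switching budgets [8], and our learning rule is successive elimination [9]. Here the numbers of updates and switches are unrestricted, and the new question is how much information they must carry per agent. Huang et al. [10] show that the pull counts of a single near-minimax learner carry $\Omega(K)$ bits about the instance. In our setting a few agents can explore for all the others, and the cost per agent is polylogarithmic in $K$.

Our formula is a worst-case nonanticipative rate–distortion function in the sense of [11], [12], and our code is a sequential form of type covering [13]. One upper bound uses the rule of keeping an arm until it is eliminated and then redrawing uniformly. That rule, and the harmonic bound on its number of moves, come from online algorithms [14].

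## III. Problem Formulation

### A. The CMAB Problem with Sessions

There are $N$ agents, a set $\mathcal S$ of $m$ contexts with a distribution $P$ of full support, and arms $\mathcal A=\{1,\dots,K\}$, with $K\ge2$. The $T$ rounds are divided into sessions of $\ell$ rounds, the last of which may be shorter. At the start of a session each agent draws an independent context from $P$ and keeps it for that session.

Pulling arm $a$ in context $s$ gives an independent reward in $[0,1]$ with mean $\mu(s,a)$. Each context has a unique best arm $a^*(s)$. Both parties know $P$ and a set $\Pi\subseteq\mathcal A^{\mathcal S}$ containing $a^*$. For example, $\Pi$ may contain all policies, or those whose output entropy is at most a given value. An *instance* is any family of reward distributions with $a^*\in\Pi$. The system regret is

$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\sum_{n=1}^N\big[\mu(s_{t,n},a^*(s_{t,n}))-\mu(s_{t,n},a_{t,n})\big].$$

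Its supremum over instances equals the supremum over priors of the Bayesian system regret used in [1].

### B. Remote CMAB with Persistent Contexts

The decision-maker sees the current contexts and all past contexts, actions and rewards. In each round it sends a binary string. The controller chooses the $N$ actions from the round index and the messages of the current session. The parties may share a random seed $U$.

Given $U$ and the earlier messages of the session, the possible strings must form a prefix-free set. This set may consist of the empty string alone. Silence at agreed times is therefore free, but timing cannot carry free information.

The *rate* is the expected total message length in a session, divided by $N$ and maximized over sessions and instances. We measure it in nats. For $\ell=1$ this is the model of [1] with variable-length messages.

Fix $\alpha\in[\frac12,1)$ and $\sigma\in[0,1]$ with $(\alpha,\sigma)\ne(\frac12,1)$, so that $J$ in (1) is finite, and let $\ell=\lceil T^\sigma\rceil$. We call $R$ *achievable* if, for some $N$ and all large $T$, there are schemes of rate at most $R$ with $\mathrm{Reg}(T)\le T^{\alpha+o(1)}$ uniformly over instances.

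We write $a^j=(a_1,\dots,a_j)$, $h$ for binary entropy, and $I(P,V)$ for the mutual information across a channel $V$ with input law $P$.

## IV. Solution

We first define a finite optimization problem and show that its value is the minimum achievable rate. We then evaluate it.

### A. The Rate of a Sequence of Policies

A *chain* is a sequence $x_1\supseteq\dots\supseteq x_J$ of sets of arms with $|x_J|=1$. A *pattern* $\xi$ assigns a chain $\xi_1(s)\supseteq\dots\supseteq\xi_J(s)=\{\pi(s)\}$ to each context, with $\pi\in\Pi$. It describes one way in which uncertainty about the optimal policy could shrink.

A *selection rule* is a channel $W(a^J\mid s,\xi)$ with two properties:

- **Validity:** $a_j\in\xi_j(s)$ for all $j$, with probability one.
- **Causality:** for each $j$, the law of $a^j$ depends only on $s$ and $\xi^j=(\xi_1,\dots,\xi_j)$.

These conditions are linear, so the rules form a compact convex set. Every rule factors as $\prod_jW_j(a_j\mid a^{j-1},s,\xi^j)$, with $W_j$ supported on $\xi_j(s)$. Define

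$$R_J(P,\Pi)=\min_W\max_\xi\ I\big(P,W(\cdot\mid\cdot,\xi)\big).\tag{2}$$

We write $R_J(P)$ when $\Pi=\mathcal A^{\mathcal S}$. Since $A_J=\pi(S)$,

$$\max_{\pi\in\Pi}H(\pi(S))=R_1(P,\Pi)\le R_J(P,\Pi)\le H(S).\tag{3}$$

Thus $R_1$ is the threshold $H(A^*)$ of [1], maximized over the class.

The following code has no decoding errors, which matters because $T\to\infty$ with $N$ fixed.

**Lemma 1.** Let $n_0(s)$ be the number of agents with context $s$. Suppose that at stage $j=1,\dots,J$ the decision-maker obtains nonnegative integers $n_j(s,a^j)$ with $\sum_{a_j}n_j(s,a^j)=n_{j-1}(s,a^{j-1})$. There is a deterministic prefix code whose $j$-th message assigns a $j$-th arm to every agent, so that exactly $n_j(s,a^j)$ agents have context $s$ and arms $a^j$. Its total length is at most $N\hat I+O(\ln N)$ nats, where $\hat I$ is the mutual information between $s$ and $a^J$ under $n_J/N$. The constant depends only on $m,K,J$.

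*Proof.* Message $j$ starts with the table $n_j$, which costs $O(\ln N)$. Put $n_j(a^j)=\sum_sn_j(s,a^j)$. Given the earlier assignments, the number of new assignments with these marginal counts is

$$B_j=\frac{\prod_{a^{j-1}}n_{j-1}(a^{j-1})!}{\prod_{a^j}n_j(a^j)!}.$$

For each context vector consistent with $n_{j-1}$ and the earlier assignments, the number of them that realize $n_j$ is

$$G_j=\frac{\prod_{s,a^{j-1}}n_{j-1}(s,a^{j-1})!}{\prod_{s,a^j}n_j(s,a^j)!}.$$

Draw a list of $\lceil(1+N\ln m)B_j/G_j\rceil$ of the $B_j$ assignments, independently and uniformly. It fails to serve a given context vector with probability at most $e^{-1}m^{-N}$. Hence some list serves all of them. The parties fix such a list for each table and each history of assignments, and the decision-maker sends an index into it.

Finally, the product telescopes:

$$\prod_j\frac{B_j}{G_j}=\frac{N!}{\prod_{a^J}n_J(a^J)!}\ \prod_s\frac{\prod_{a^J}n_J(s,a^J)!}{n_0(s)!}=e^{N\hat I+O(\ln N)},$$

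by Stirling's formula. ∎

### B. Elimination with Scouts

The decision-maker keeps a set of candidate arms for each context. It is initially $\mathcal A$ and is carried across sessions. In each session, one agent of every context present is a *scout*. The scout cycles through the candidates in increasing order, resuming where the previous scout of that context stopped. If a context has been present for $u$ rounds, each remaining candidate therefore has at least $\lfloor u/K\rfloor$ scout samples.

Let $\Lambda=\ln(2mKT)$. An *update* does the following for each context with $v=\lfloor u/K\rfloor\ge1$. It averages the first $v$ scout samples of each candidate and removes those more than $2\sqrt{\Lambda/v}$ below the best.

Call a session *new* if some context appears in it for the first time, and *old* otherwise. An old session has one update, before its first round. A new session has updates after its rounds

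$$u_j=\big\lceil\ell^{\alpha_J(2-2^{1-j})}\big\rceil,\qquad j=1,\dots,J,$$

unless it has already ended. The same formula gives $u_{J+1}=\ell$. Until the first update of a new session, the other agents play arm 1.

At the start of a session and at each update, the decision-maker sends the session type and the scouts' identities, candidate sets and positions in the cycle. This costs $O(\ln N)$ per session.

**Lemma 2.** There is an event $\mathcal G$ of probability at least $1-1/T$ on which no optimal arm is removed. Suppose that, on $\mathcal G$, all agents play only current candidates from the first update of each session onward. Then

$$\mathrm{Reg}(T)=O\big((\ell^{\alpha_J}+\sqrt T)\sqrt{\ln T}\big),$$

with a constant depending only on $N,m,K,J$.

*Proof.* Let $\mathcal G$ be the event that, for all $s,a$ and $v\le T$, the average of the first $v$ scout samples is within $\sqrt{\Lambda/v}$ of $\mu(s,a)$. By Hoeffding's inequality it fails with probability at most $2mKTe^{-2\Lambda}\le1/T$. Failure thus contributes at most $N$ to the regret.

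On $\mathcal G$, optimal arms survive. After an update, every candidate has gap at most $4\sqrt{\Lambda/v}\le6\sqrt{K\Lambda/u}$. The last bound also holds, trivially, when $v=0$.

There are at most $m$ new sessions. Since $u_{j+1}/\sqrt{u_j}\le2\ell^{\alpha_J}$, each costs at most

$$Nu_1+6N\sqrt{K\Lambda}\sum_{j=1}^J\frac{u_{j+1}}{\sqrt{u_j}}=O(\ell^{\alpha_J}\sqrt\Lambda).$$

In an old session, a context seen in $i\ge1$ earlier sessions has $u=i\ell$. The old sessions together cost at most

$$m\sum_{1\le i\le T/\ell}6N\ell\sqrt{\frac{K\Lambda}{i\ell}}\le12mN\sqrt{K\Lambda T}.\qquad∎$$

### C. The Minimum Achievable Rate

In this subsection $J$ is given by (1). The converse applies to all schemes, however often they communicate.

**Lemma 3.** If $R$ is achievable, then $R\ge R_J(P,\Pi)$.

*Proof.* We extract a selection rule from the actions of a random agent.

*Scales.* If $J=1$, put $t_1=T$ and $\Delta_1=1/4$. If $J\ge2$, then $\beta=\sigma\alpha_{J-1}$ exceeds $\alpha$ by (1). In this case put

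$$\delta=T^{-(\beta-\alpha)/2},\qquad t_j=\big\lceil T^{\beta(2-2^{1-j})}\big\rceil\quad(0\le j\le J),\qquad \Delta_j=\frac{\delta}{\sqrt{t_{j-1}}}.$$

Then $t_0=1$, $t_J=\ell$ and $t_j\Delta_j\ge\delta T^\beta/\sqrt2$. In both cases $\frac14\ge\Delta_1\ge\dots\ge\Delta_J$ for large $T$, and $T^{\alpha+o(1)}/(t_j\Delta_j)\to0$.

*Instances.* For each pattern $\xi$, put $\xi_0(s)=\mathcal A$ and take Bernoulli rewards with means

$$\mu_\xi(s,a)=\begin{cases}\frac12-\Delta_j,&a\in\xi_{j-1}(s)\setminus\xi_j(s),\\[2pt] \frac12,&a\in\xi_J(s).\end{cases}$$

The optimal policy lies in $\Pi$.

Independently choose a uniform agent $n$ and uniform rounds $\tau_j\in\{1,\dots,t_j\}$, for $j=1,\dots,J$. These rounds lie in one session. Let $S$ be the agent's context in that session and $A_j$ its action in round $\tau_j$. Let $W_T(\cdot\mid s,\xi)$ be the law of $A^J$ given $S=s$ under $\mu_\xi$.

*Information.* Fix $\xi$ and the rounds. Let $Y$ be the messages of the session and $S_1,\dots,S_N$ its contexts, which are independent of each other and of $U$. By the prefix condition,

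$$NR\ge H(Y\mid U)\ge I(S_1,\dots,S_N;Y,U)\ge\sum_{i=1}^NI(S_i;Y,U).$$

The actions are functions of $(Y,U)$, and $S$ is independent of $(n,\tau^J)$. Hence

$$I\big(P,W_T(\cdot\mid\cdot,\xi)\big)\le I(S;A^J\mid n,\tau^J)\le R.$$

*Validity.* Every arm outside $\xi_j(s)$ has gap at least $\Delta_j$, so

$$\Pr\{A_j\notin\xi_j(S)\}\le\frac{\mathrm{Reg}(T)}{Nt_j\Delta_j}\to0.$$

*Causality.* Let $\xi$ and $\xi'$ agree in their first $j<J$ levels. Their means lie in $[\frac14,\frac12]$ and differ by at most $\Delta_{j+1}$. The relative entropy per pull is therefore at most $6\Delta_{j+1}^2$. By the chain rule, the relative entropy between the laws of the first $t_j$ rounds is at most

$$6Nt_j\Delta_{j+1}^2=6N\delta^2\to0.$$

These rounds, with $n$ and $\tau^j$, determine $(S,A^j)$. By Pinsker's inequality, the total variation distance between its two laws tends to zero.

The alphabets do not depend on $T$, so a subsequence of $W_T$ converges. Its limit is valid and causal. By continuity, its mutual information is at most $R$ for every $\xi$. ∎

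**Lemma 4.** Every $R>R_J(P,\Pi)$ is achievable by a deterministic scheme, for all large $N$.

*Proof.* Use the strategy of Section IV-B. Call $\pi\in\Pi$ *consistent* if $\pi(s)$ is a current candidate for every $s$. On $\mathcal G$, the policy $a^*$ is always consistent. If no consistent policy remains, assign arm 1 to every agent from then on. Assignments are sent by Lemma 1, and scouts ignore theirs.

In an old session, assign arms by any consistent $\pi$. Then $\hat I$ is the empirical entropy of $\pi(S)$.

In a new session, let $W$ attain (2). At update $j<J$, let $\xi_j$ be the family of candidate sets. At update $J$, let $\xi_J(s)=\{\pi(s)\}$ for a consistent $\pi$. On $\mathcal G$, every $\xi^j$ extends to a pattern. Obtain $n_j(s,a^j)$ by rounding

$$n_{j-1}(s,a^{j-1})\,W_j(a_j\mid a^{j-1},s,\xi^j)$$

up or down, preserving the sum over $a_j$. Zeros remain zero, so only candidates are assigned. Lemma 2 and (1) give regret $O(T^\alpha\sqrt{\ln T})$.

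By induction, $n_J(s,a^J)$ is within $J$ of $n_0(s)W(a^J\mid s,\xi)$. A session that ends early sends only an initial part of the messages for some complete pattern.

Now $n_0/N\to P$ in probability, and mutual information is bounded and uniformly continuous on a finite simplex. By (2) for new sessions and (3) for old ones,

$$\mathbb E[\hat I\,\mathbf 1_{\mathcal G}]\le R_J(P,\Pi)+o(1)\qquad(N\to\infty),$$

uniformly in $T$, the session and the instance. The complement of $\mathcal G$ adds at most $(\ln m)/T$. The overhead is $O(\ln N/N)$ per agent. ∎

Together, the two lemmas give the main result.

**Theorem 5 (Minimum Rate).** For every $P$ and $\Pi$, the infimum of the achievable rates is $R_J(P,\Pi)$, with $J$ given by (1).

### D. The Worst-Case Rate with $K$ Arms

From now on $J$ is any positive integer and $L=\ln K$. The worst case over $P$ reduces to a problem about one chain. Let $V(a^J\mid x)$ range over channels for which $a_j\in x_j$ and the law of $a^j$ depends only on $x^j$. Define

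$$C(K,J)=\max_p\min_VI(p,V)=\min_{V,Q}\max_xD\big(V(\cdot\mid x)\,\|\,Q\big),\tag{4}$$

where $p$ is a law on chains and $Q$ a law on $\mathcal A^J$. The two expressions agree by the minimax theorem, since $I$ is concave in $p$ and convex in $V$, and by the identity $\max_pI(p,V)=\min_Q\max_xD(V(\cdot\mid x)\|Q)$ [15, Ch. 13].

**Theorem 6.** The supremum of $R_J(P)$ over all finite context distributions is $C(K,J)$. Moreover, if $P$ is uniform on $m$ contexts, $M=K^J$ and $0<\eta\le1$, then

$$R_J(P)\ge C(K,J)-\eta-\ln\Big(1+\eta+\frac{M\ln M}{\eta^2m}\Big).\tag{5}$$

*Proof.* For the upper bound, take $(V,Q)$ optimal in (4) and apply $V$ to the chain of the agent's own context. The mutual information is at most $\sum_sP(s)D(V(\cdot\mid\xi(s))\|Q)\le C(K,J)$.

For (5), let $W$ attain (2) and let $p$ attain the maximum in (4). Draw a pattern $\Xi$ whose chains are independent with law $p$. Draw $S\sim P$ independently, draw $A=A^J$ from $W$, and put $X=\Xi(S)$. Then $R_J(P)\ge I(S;A\mid\Xi)$.

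The channel $V$ from $X$ to $A$ is obtained by averaging $W$ over $S$ and the other chains. These are independent of $X$, so $V$ is valid and causal. Hence $I(X;A)\ge C(K,J)$.

Let $Q$ be the law of $A$, and put

$$f(x,a)=\frac{V(a\mid x)}{Q(a)+\eta/M},\qquad Z_a=\frac1m\sum_sf(\Xi(s),a).$$

Bound $H(S\mid A,\Xi)$ by the cross-entropy of the distribution $s\mapsto f(\Xi(s),A)/(mZ_A)$. With Jensen's inequality, this gives

$$I(S;A\mid\Xi)\ge\mathbb E\ln f(X,A)-\ln\mathbb E\max_aZ_a.$$

The first term is $I(X;A)-\mathbb E\ln\big(1+\frac{\eta}{MQ(A)}\big)\ge C(K,J)-\eta$.

For the second, note that $0\le f\le M/\eta$ and $\mathbb Ef(\Xi(s),a)\le1$ for each fixed $a$. Convexity of the exponential and $e^\eta-1\le\eta+\eta^2$ give

$$\mathbb E\exp(\eta^2mZ_a/M)\le\exp\big(\eta^2(1+\eta)m/M\big).$$

Summing over the $M$ values of $a$ and applying Jensen's inequality yields $\mathbb E\max_aZ_a\le1+\eta+M\ln M/(\eta^2m)$. This proves (5). Letting $m\to\infty$ and then $\eta\to0$ proves the first claim. ∎

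**Lemma 7.** (a) For $0<\theta<1$,

$$C(K,J)\le\max\Big\{\ln\frac K{k_1}+\sum_{j<J}\Big[(1-y_j)\ln\frac K{\theta k_{j+1}}+y_j\ln\frac1{1-\theta}\Big]\Big\},\tag{6}$$

where the maximum is over integers $K\ge k_1\ge\dots\ge k_J=1$, and $y_j=k_{j+1}/k_j$.

(b) Let $K\ge k_1>\dots>k_{r+1}=1$ be integers and put $d_i=k_i-k_{i+1}$. Let $w_1,\dots,w_r$ be positive integers with sum at most $J-1$. Then

$$C(K,J)\ge L+\sum_{i=1}^r\frac{d_i}{k_i}\Big[\ln\frac{K-k_{i+1}}{d_i}+\frac{\ln(w_i!)}{w_i}\Big].\tag{7}$$

*Proof.* (a) Use the *lazy rule*: draw $A_1$ uniformly from $x_1$, keep the arm while it remains in the set, and otherwise redraw uniformly from the new set. Put $k_j=|x_j|$. By induction $A_j$ is uniform on $x_j$, so the rule moves at transition $j\to j+1$ with probability $1-y_j$.

Let $Q$ start uniformly on $\mathcal A$ and, at each transition, redraw uniformly from $\mathcal A$ with probability $\theta$. A move to a given arm has conditional probability $1/k_{j+1}$ under the rule and $\theta/K$ under $Q$. A stay has conditional probability $1$ under the rule and at least $1-\theta$ under $Q$. The chain rule for relative entropy gives (6).

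(b) Divide an initial part of the $J-1$ transitions into consecutive windows of lengths $w_i$. Let $X_1$ be a uniform $k_1$-subset. In window $i$, choose one transition uniformly and independently, and remove $d_i$ uniformly chosen arms there. At all other transitions the set is unchanged.

For any $V$, expand the information backwards in time:

$$I(X;A^J)\ge I(X_J;A_J)+\sum_{j<J}I(X_j;A_j\mid X_{j+1},\dots,X_J).$$

The first term equals $L$.

Let $j\to j+1$ be the $v$-th transition of window $i$, and condition on $X_{j+1},\dots,X_J$. If $|X_{j+1}|=k_i$, the removal occurs later, and $A_j\in X_{j+1}$. Otherwise its position is uniform among the first $v$ transitions of the window. By symmetry, each $a\notin X_{j+1}$ then belongs to $X_j$ with probability

$$q=\frac{d_i}{v(K-k_{i+1})}.$$

Observing $A_j=a\notin X_{j+1}$ confines $X_j$ to an event of probability $q$. The relative entropy of its posterior from its prior is then at least $\ln(1/q)$. So the $j$-th term is at least $\Pr\{A_j\notin X_{j+1}\}\ln(1/q)$.

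By causality, $A_j$ is independent of $X_{j+1}$ given $X^j$. Therefore $\Pr\{A_j\notin X_{j+1}\}=d_i/(w_ik_i)$. Summing over $v$ and $i$ gives (7). ∎

**Theorem 8 (Height of the Steps).** Let $\kappa=\sum_{k=2}^K1/k$ and $F=\frac12L^2+\kappa\ln(1+J/\kappa)$.

(a) For fixed $J$ and $K\to\infty$,

$$C(K,J)=JL-\sum_{j=1}^{J-1}j\ln\frac{eL}j+o(1).$$

(b) For all $K$ and $J$, we have $\frac14L\min\{J,\lfloor\log_2K\rfloor\}\le C(K,J)\le JL$.

(c) For all $K$ and $J$, with an absolute implied constant,

$$(1-5L/J)\,F-O(L)\le C(K,J)\le F+2L.$$

In particular, $C(K,J)=F+O(L)$ when $J\ge L^2$.

*Proof.* We use $(K-k_{i+1})/d_i\ge K/k_i$. It shows in particular that the brackets in (7) are nonnegative.

(a) For any sizes with $k_J=1$, we have $\sum_j\ln k_j=\sum_{j<J}j\ln(1/y_j)$. Apply (7) with $r=J-1$, all $w_j=1$, and $1/y_j=\lceil L/j\rceil$. For large $K$ this choice is admissible, and

$$C(K,J)\ge L+\sum_{j<J}(1-y_j)(L-\ln k_j)\ge JL-\sum_{j<J}\Big[y_jL+j\ln\frac1{y_j}\Big].$$

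The right side has the stated expansion.

For the upper bound take $\theta=1-1/L$. The expression in (6) becomes

$$JL-\sum_j\ln k_j-\sum_{j<J}y_j(L-\ln k_{j+1}-\ln L)+o(1).$$

If $\ln k_1\ge J^2\ln L$, this is at most $JL-(J^2-J+1)\ln L+o(1)$, which is below the claimed value. Otherwise each parenthesis is at least $L'=L-(J^2+1)\ln L$. The bound then follows from $L'/L\to1$ and

$$yL'+j\ln(1/y)\ge j\ln(eL'/j)\qquad(y>0).$$

(b) A uniform $Q$ gives the upper bound. For the lower bound, put $r+1=\min\{J,\lfloor\log_2K\rfloor\}$, $k_i=2^{r+1-i}$ and $w_i=1$. Then (7) is at least $L+\frac12\sum_{i=1}^r(L-i\ln2)\ge L+rL/4$.

(c) Every nonincreasing sequence of sizes satisfies

$$\sum_j\frac{k_j-k_{j+1}}{k_j}\le\kappa\le L.\tag{8}$$

For the upper bound put $z_j=\ln(K/k_j)$. Since $1-y_j\le\min\{1,z_{j+1}-z_j\}$,

$$z_1+\sum_{j<J}(1-y_j)z_{j+1}\le z_1+\sum_{j<J}(z_{j+1}-z_j)(z_j+1)\le\tfrac12L^2+L.$$

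Take $\theta=\kappa/(J+\kappa)$. By (8), the remaining terms of (6) sum to at most

$$\kappa\ln(1+J/\kappa)+J\ln(1+\kappa/J)\le\kappa\ln(1+J/\kappa)+L.$$

For the lower bound we may assume $J>5L$. Since $5L\ge4\kappa+1$, the integer $b=\lfloor(J-1)/(2\kappa)\rfloor$ is at least 2. Also $1+J/\kappa\le2b+5\le5b$.

Start from $k_1=K$. From size $k\ge2$, remove $d=\lceil k/b\rceil\le k-1$ arms in a window of length $w=\lceil b/k\rceil$. Checking $k\le b$ and $k>b$ separately gives

$$\frac b{2k}\le\frac wd\le\frac{2b}k.$$

By (8), the windows have total length at most $2b\kappa\le J-1$.

Each of the $d$ integers $l\in(k-d,k]$ satisfies $l\ge(1-1/b)k\ge k/2$ and $K-k+d\ge K-l+1$. The bracket in (7) is nonnegative and $\ln(w!)\ge w\ln(w/e)$. Hence this removal contributes at least

$$\Big(1-\frac1b\Big)\sum_{k-d<l\le k}\frac1l\ln\frac{b(K-l+1)}{4e\,l}.$$

Over all removals, $l$ runs through $2,\dots,K$. Comparison with integrals gives

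$$\sum_{l=2}^K\frac1l\ln\frac Kl\ge\tfrac12(L-\ln2)^2,\qquad \sum_{l=2}^K\frac1l\ln\frac K{K-l+1}\le\int_0^1\frac{-\ln(1-x)}x\,dx=\frac{\pi^2}6.$$

Thus $C(K,J)\ge(1-1/b)(\frac12L^2+\kappa\ln b)-O(L)$. Finally, $5b\ge1+J/\kappa$ gives both $1/b\le5L/J$ and $\kappa\ln b\ge\kappa\ln(1+J/\kappa)-O(L)$. ∎

Combine (3), part (a), and Theorem 6 with $\eta=1$. For fixed $J$, large $K$, and a uniform distribution on any number $m$ of contexts, we obtain

$$R_J(P)=\min\{\ln m,\ J\ln K\}-O(\ln\ln K).$$

For example, with $K^2$ permanent contexts, rate $\ln K$ is the threshold for regret exponent $2/3$. Any smaller exponent needs almost $2\ln K$, the cost of sending the contexts themselves.

### E. The Price of Learning

We now compare $R_J$ with the two entropies in (3).

**Theorem 9.** For all $P$ and $\Pi$, we have $R_J(P,\Pi)\le J\,R_1(P,\Pi)$. The factor is best possible at every value of the threshold. That is, for each $\rho>0$,

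$$\sup\{R_J(P,\Pi):\ R_1(P,\Pi)\le\rho\}=J\rho,$$

where the supremum also ranges over the numbers of contexts and arms.

*Proof.* At stage $j$, take the first $\pi_j\in\Pi$, in a fixed order, with $\pi_j(s)\in\xi_j(s)$ for all $s$. Then $A_j=\pi_j(S)$ defines a selection rule, and $I(S;A^J)\le\sum_jH(\pi_j(S))\le JR_1$.

For tightness, take $K$ large and choose $\phi\in(0,1)$ with $h(\phi)+\phi L=\rho$. Let $P$ give mass $1-\phi$ to a context $0$ and mass $\phi/m$ to each of $m$ other contexts. Let $\Pi=\{\pi:\pi(0)=1\}$. Then $R_1(P,\Pi)\le\rho$.

Restrict attention to patterns with $\xi_j(0)=\{1\}$ for all $j$. Since $I(S;A^J)\ge\phi\,I(S;A^J\mid S\ne0)$, inequality (5) gives

$$\liminf_{m\to\infty}R_J(P,\Pi)\ge\phi\,C(K,J).$$

As $K\to\infty$, we have $\phi\to0$ and hence $\phi L\to\rho$. By Theorem 8(a), $\phi\,C(K,J)\to J\rho$. ∎

**Theorem 10.** For every $P$ on $m$ contexts and every $J>m$,

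$$\Big|R_J(P)-\Big(1-\frac1K\Big)H(S)\Big|\le h(1/K)\le\ln2.$$

*Proof.* Apply the lazy rule to each context's chain. With probability at least $1/K$ it outputs the constant sequence $(\pi(s),\dots,\pi(s))$. It is therefore a mixture of that deterministic channel, with weight $1/K$, and another channel. By convexity,

$$I(S;A^J)\le L/K+(1-1/K)H(S),$$

and $L/K\le h(1/K)$.

For the lower bound, number the contexts $1,\dots,m$ and draw $\pi$ uniformly from $\mathcal A^{\mathcal S}$. Put $\Xi_j(s)=\mathcal A$ for $j\le s$ and $\Xi_j(s)=\{\pi(s)\}$ for $j>s$. Fix any selection rule.

Given $S=s$, causality makes $A_s$ independent of $\pi(s)$. The event $E=\{A_S=\pi(S)\}$ thus has probability $1/K$ and is independent of $S$. Outside $E$, validity shows that $S$ is the last index $j$ with $A_j\ne A_J$. Hence

$$H(S\mid A^J,\Xi)\le H(S\mid A^J)\le h(1/K)+H(S)/K.$$

The maximum in (2) is at least $I(S;A^J\mid\Xi)=H(S)-H(S\mid A^J,\Xi)$, which gives the claim. ∎

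## V. Numerical Results

The values below are derived analytically and given in bits. The experiments of [1] use 16 equally likely contexts and 16 arms, with the contexts divided into $g\in\{2,8,16\}$ groups that share an optimal arm. Let $\Pi$ contain all policies that use $g$ arms, each on $16/g$ contexts. Then $R_1=\log_2g$, and $R_2\le\min\{2\log_2g,4\}$ by Theorem 9 and (3).

For a lower bound, identify the contexts with $\mathbb F_2^4$. When $g=2$, take eight policies on disjoint pairs of arms, each given by a different nonzero linear form. Let $\xi_1(s)$ contain their eight recommendations, and let $\xi_2$ keep one policy at random. With probability $7/8$ the first arm comes from another policy, and the two arms then reveal two bits of the context. Thus $R_2\ge15/8$. When $g=8$, two projections onto different triples of coordinates give $R_2\ge7/2$ in the same way.

We can also compute $C(K,2)$ exactly. By convexity, $V$ and $Q$ in (4) may be taken invariant under permutations of the arms. Then $A_1$ is uniform on $x_1$ and $A_2$ is forced. Writing $z=Q(1,1)/Q(1,2)$ and $k=|x_1|$ gives

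$$C(K,2)=\min_{z>0}\ \max_{1\le k\le K}\ \ln\frac{K(z+K-1)}{k\,z^{1/k}}.$$

For $K=2$, the terms $k=1,2$ cross at $z=4$. For $K=16$, the terms $k=2,3$ cross at $z=(3/2)^6$ and dominate the others there. In each case the first term decreases up to the crossing and the second increases after it, so the crossing is the minimum.

| Environment | $J=1$ | $J=2$ |
|---|---|---|
| 2 groups | 1 | between 1.875 and 2 |
| 8 groups | 3 | between 3.5 and 4 |
| 16 groups | 4 | 4 |
| 2 arms, supremum over $P$ | 1 | $\log_2(5/2)\approx1.32$ |
| 16 arms, supremum over $P$ | 4 | $\log_2(563/9)\approx5.97$ |

## VI. Conclusion

We have determined the minimum rate of a remote contextual bandit whose agents keep their contexts over sessions. Learning needs no extra rate when $\sigma\le3\alpha/2$. For longer sessions, revised instructions can multiply the threshold $H(A^*)$ by $J$ and eventually reveal most of the context. Since the converse bounds mutual information, it also measures what a controller who knows the instance must learn about each visitor.

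The rate is a worst case over instances and sessions, and our scheme exceeds $R_1$ only in sessions where a context is new. Regret is treated at the level of its exponent, with $N$, $m$ and $K$ fixed. Its joint dependence on these parameters remains open, as does the leading constant of $C(K,J)$ when $J$ is proportional to $\ln K$.
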